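# Schema Integration by Example in a Bounded Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns view definitions from examples depends on people to label rows. When the labels come from a remote expert or a crowd, questions go out in batches, and every batch means a delay. The convergence theorem for the Sphinx system needs only one batch, but it labels every feature vector. Later algorithms ask far fewer questions, in a number of batches that grows with the search space.

We determine the trade-off between rounds and questions. Let $m$ be the number of feature vectors present in the data. Let $\Delta$ be the degree of the search space, a known lower bound on the number of questions of any learner. We prove that $r$ rounds and an expected $O(r^2\Delta)\cdot m^{O(1/\log r)}$ questions suffice to converge, with certainty, to the correct view. Thus, for every $\varepsilon>0$, a number of rounds depending only on $\varepsilon$ comes within a factor $O(m^\varepsilon)$ of the best sequential learner on every database. We also prove that the exponent $1/\log r$ is optimal up to a constant factor.

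## 1. INTRODUCTION

A domain expert can often tell whether a row belongs in a federated view without being able to write the query that defines it. The Sphinx system of Barbançon and Miranker (2007) builds on this ability. It fixes $n$ candidate selection and join predicates, and learns which of them form the Where clause from yes or no answers about rows in the sources. Its main guarantee, Theorem 2 of that paper, says that the learner converges to a correct view definition once all $2^n$ feature vectors have been labeled. The user must label the $m$ vectors that occur in the data, and can do so in a single round.

Much smaller question counts are known when the learner may keep returning to the user. Bshouty, Drachsler-Cohen, Vechev and Yahav (2017) showed that $\Delta$ questions are necessary and $n\Delta$ are sufficient. For a fixed number $r$ of rounds, general methods lose a factor of about $|\mathcal V|^{1/r}$, where $|\mathcal V|$ is the number of distinguishable queries (Ghuge et al., 2021). This number can be exponential in $\Delta$. Once $|\mathcal V|\ge m^r$, such a bound is no better than labeling everything.

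We give two results. First, the size of the search space can be removed from the trade-off. In $r$ rounds, an expected

$$16\,r^2\,\Delta\; m^{(3+o(1))/\log r}$$

questions suffice for every database and every target (Theorem 1). Here $o(1)$ tends to zero as $r$ grows, and logarithms are to base 2. A deterministic learner achieves the same bound with $\Delta^2$ in place of $\Delta$.

Second, the slow decay of the exponent is unavoidable. Searching a sorted list in $r$ rounds suggests that $m^{1/r}$ should be the answer. We construct databases whose degree is bounded in terms of $r$ alone, and on which every $r$-round learner needs $\frac15 m^{1/(15\log r)}$ questions (Theorem 2).

Section 2 reviews earlier work, and Section 3 explains the main idea with an example. Section 4 defines the search space, and Section 5 presents the learning algorithm. Section 6 establishes its convergence. Section 7 gives the lower bounds, and Section 8 discusses what remains open.

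## 2. RELATED WORK

### 2.1 Example-Based Query Discovery

Sphinx extends the Version Spaces method of Mitchell (1977) to the case where some feature vectors are missing from the data. Bonifati, Ciucanu and Staworko (2016) study the closely related inference of join predicates, and give strategies that avoid uninformative rows. We keep the search space and the labels of Sphinx, and change only the choice of questions.

### 2.2 Learning from Membership Queries

Our problem is that of learning a conjunction of given predicates from membership queries. Bshouty et al. (2017) treat the dual problem for disjunctions. The parameter $\Delta$, the lower bound it gives, and the idea of asking one question for each neighbor of a hypothesis are theirs.

Bshouty and Makhoul (2018) apply the halving method of Moshkov (1982) and Hegedűs (1995). They obtain $d+(d/\log d)\log|\mathcal V|$ questions, where $d\ge\Delta$ is the maximum total degree of the Hasse diagram. Neither result gives a number of rounds independent of the database.

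### 2.3 Learning in Rounds

Bshouty (1997) showed that many classes of formulas cannot be learned efficiently in parallel. Ghuge, Gupta and Nagarajan (2021) give $r$-round algorithms for a family of problems that includes identifying one of $s$ hypotheses. Their approximation factor is $s^{1/r}$, up to factors of $r$ and logarithms.

Lu, Martens, Niewerth and Tao (2022) locate a vertex in an $s$-vertex acyclic graph of out-degree $d$. They use $O(\log_{1+k}s+(d/k)\log_{1+d}s)$ rounds of $k$ reachability questions. In our setting, $s=|\mathcal V|$ in both results. Theorem 1 has no such dependence.

### 2.4 Proof Techniques

Drawing hypotheses from a posterior distribution goes back to query by committee (Seung et al., 1992). Conditionally independent copies are a standard tool in information theory (Zhang and Yeung, 1998). Lemma 2 uses the exchange argument of Gärtner and Welzl (2001). Our lower bound forces the learner to advance one step per round, as in pointer chasing (Nisan and Wigderson, 1993), and uses a random hash function with a list-recovery property.

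The new ingredients are the repeated doubling of the target in Section 5, and the construction in Section 7 that keeps the degree bounded.

## 3. LABELING A CATALOG IN BATCHES

Consider a catalog with $d$ product lines of $t$ products each. The candidate predicates say that a product is not among the $j$ most expensive ones of line $i$. A query chooses one price cutoff in each line, so $m=dt$, $\Delta=d$ and $|\mathcal V|=(t+1)^d$.

The lines can be searched side by side, using $O(r\,d\,t^{1/r})$ questions in $r$ rounds. The general factor $|\mathcal V|^{1/r}=(t+1)^{d/r}$ misses this saving. An arbitrary database has no such decomposition, and we need another way to make progress on many rows at once.

Suppose two users have target sets of rows $T$ and $T'$, and we know the set $B=T\cap T'$ accepted by both. There are at most $\Delta$ minimal ways to enlarge $B$, and we ask one question about each. Accepting any row outside $B$ would force one of these enlargements, and at least one user rejects that enlargement. So the same $\Delta$ questions settle every row for at least one of the two users.

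Our learner simulates additional users who are statistically interchangeable with the real one. It adds enough of them to make the common set $B$ easy to find, and then applies this observation.

## 4. SEARCH SPACE FOR QUERY DISCOVERY

### 4.1 Closed Sets

The Select and From clauses are fixed. A query is a set $q\subseteq[n]=\{1,\dots,n\}$ of predicates, read as a conjunction. A data mapping is a tuple of source rows, and its feature vector records which predicates it satisfies. Let $X\subseteq\{0,1\}^n$ be the set of vectors that occur, and let $m=|X|$. We call its members *examples*.

**Definition:** *Closed Set, Closure*

The positive set of $q$ is $\mathrm{Pos}(q)=\{x\in X: x_i=1\text{ for all }i\in q\}$. Sets of this form are *closed*, and $\mathcal V$ is the family of closed sets. It contains $X$ and is closed under intersection. The *closure* $\mathrm{cl}(A)$ is the smallest closed set containing $A$.

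The user has a target query with positive set $T\in\mathcal V$, and labels $x$ positive exactly when $x\in T$. This is the notion of a correct label in the Sphinx theorem.

**Definition:** *Cover, Degree*

A *cover* of a closed set $B$ is a minimal closed set strictly containing $B$. The *degree* $\Delta$ is the largest number of covers of any closed set.

We assume $m\ge2$ and $\Delta\ge1$, the other cases being trivial.

**Definition:** *Frontier, Independent Set*

For each closed $B$, fix one example in $B'\setminus B$ for each cover $B'$. These examples form the *frontier* $F(B)$, so $|F(B)|\le\Delta$. A set $G\subseteq X$ is *independent* if no $y\in G$ lies in $\mathrm{cl}(G\setminus\{y\})$.

### 4.2 Rounds and Convergence

**Definition:** *Determined Example, Convergence*

An example is *determined* if all closed sets consistent with the answers agree on it. The learner has *converged* when every example is determined.

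At convergence, $T$ is known. The conjunction of all predicates true throughout $T$ has positive set $T$, so it defines the target view.

**Definition:** *Exact Strategy, Cost*

In each round, a strategy submits a set of examples and then receives their labels. An $r$-round strategy is *exact* if it converges within $r$ rounds for every target and every outcome of its random choices. Its *cost* is the largest expected number of questions over all targets. We write $Q_r$ for the least cost of an exact $r$-round strategy, and $Q_r^{\det}$ for the least cost of a deterministic one.

Lemma 1 collects the basic facts about the degree. Part (c) is the lower bound of Bshouty et al. (2017), and part (d) is the usual halving argument.

**Lemma 1:**

- (a) If $B$ is closed and $x\notin B$, then $F(B)\cap\mathrm{cl}(B\cup\{x\})\neq\emptyset$.
- (b) An independent set has at most $\Delta$ elements, and $|\mathcal V|\le(m+1)^\Delta$.
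- (c) $Q_r\ge\Delta$ for every $r$.
- (d) With unlimited rounds, $2\Delta(1+\log|\mathcal V|)$ questions suffice.

The proofs of all lemmas and theorems are given in the Appendix.

## 5. EXAMPLE-BASED LEARNING IN ROUNDS

Fix an integer $h\ge2$, and put $\ell=\lceil m^{1/(h-1)}\rceil\ge2$. We first describe the learner for a target drawn from a known distribution $\mu$ on $\mathcal V$. Theorem 1 removes this assumption.

### 5.1 Trials

A trial maintains closed sets $T_1,\dots,T_{2^j}$. The first, $T_1=T$, is the unknown target, and the learner draws the others. Write $U_j=T_1\cap\dots\cap T_{2^j}$. The trial also keeps a record $\Pi_j$, and a closed set $B_j$ computed from that record. Initially $\Pi_0$ is empty and $B_0=\mathrm{cl}(\emptyset)$.

All conditional distributions below refer to the experiment of drawing $T$ from $\mu$ and running the trial up to stage $j$. They are conditioned on $\Pi_j$ alone, although the learner knows more.

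**Procedure 5.1.1 (Trial)**

For $j=0,\dots,h-1$, perform Steps 1 to 3.

*Step 1.* Draw $(T_{2^j+1},\dots,T_{2^{j+1}})$ afresh from the conditional distribution of $(T_1,\dots,T_{2^j})$ given $\Pi_j$.

*Step 2.* Let $p_j(y)=\Pr[y\in U_j\mid\Pi_j]$ and
$$C_j=\{y\notin B_j:\ p_j(y)\ge 1/(4\ell)\}.$$
Make $16\Delta\ell^2$ independent uniform draws from $C_j$, or none if it is empty. Submit the set $A_j$ of drawn examples to the user.

*Step 3.* Compute $A_j\cap U_{j+1}$ from the answers and the drawn closed sets. Put
$$\Pi_{j+1}=(\Pi_j,\ A_j,\ A_j\cap U_{j+1}),\qquad B_{j+1}=\mathrm{cl}\big(B_j\cup(A_j\cap U_{j+1})\big).$$

*Step 4.* After the loop, submit the frontier $F(B_h)$.

A trial takes $h+1$ rounds and at most $17h\Delta\ell^2$ questions.

### 5.2 The Learning Algorithm

**Procedure 5.2.1 (Learner)**

*Step 1.* Run $K=2^{h+1}\ell$ trials side by side, each with its own record and independent random choices. We call this a *phase*.

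*Step 2.* Condition $\mu$ on the answers received. Repeat Steps 1 and 2 until $2h2^h$ phases have been run.

*Step 3.* In one last round, submit every example that is not yet determined.

If the answers ever exclude the whole support of $\mu$, the learner goes directly to Step 3. The procedure is therefore defined, and exact, for every target.

## 6. CORRECTNESS

Step 3 of the learner guarantees convergence. We show that it almost always has nothing left to ask. In Lemmas 2 to 4, the target is drawn from $\mu$.

### 6.1 Finding the Common Positive Set

Lemma 2 says that a trial usually finds the intersection of the real and simulated targets exactly. Likely members of the intersection are found by sampling, and unlikely members are removed by doubling.

**Lemma 2:**

We have $B_j\subseteq U_j$ for all $j$, and $\Pr[B_h\ne U_h]\le 1/(2\ell)$.

### 6.2 Symmetry of the Targets

Lemma 3 says that the real target plays the same role as each simulated one. It also says that any class of targets has a reasonable chance of containing all of them at once.

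**Lemma 3:**

- (a) The distribution of $(T_i,\Pi_h)$ is the same for all $i\le2^h$.
- (b) For every $f:\mathcal V\to[0,1]$,
$$\mathbb E\prod_{i\le 2^h}f(T_i)\ \ge\ \big(\mathbb E f(T)\big)^{2^h}.$$

### 6.3 Progress in One Phase

Lemma 4 combines these facts with the observation of Section 3.

**Lemma 4:**

For every $\mu$ and every $x\in X$, a phase leaves $x$ undetermined with probability at most $\ell^{-1/2^h}$.

### 6.4 Correctness and Termination in r Rounds

Theorem 1 is the improved convergence theorem. It assumes no distribution on the targets.

**Theorem 1:**

Let $h\ge2$ and $r>2h(h+1)2^h$ be integers. For every database and every set of candidate predicates,
$$Q_r\le16\,r^2\,\Delta\,m^{3/(h-1)}\qquad\text{and}\qquad Q_r^{\det}\le16\,r^2\,\Delta^2\,m^{3/(h-1)}.$$

The largest admissible $h$ is $\log r-O(\log\log r)$, which gives the exponent $(3+o(1))/\log r$. By Lemma 1(c), the first bound is within a factor $16r^2m^{3/(h-1)}$ of the best cost attainable with any number of rounds.

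## 7. LIMITS ON SAMPLE SELECTION

We now build databases that match Theorem 1. The target is a secret string. To test one of its symbols, the learner must supply a short key computed from the preceding symbols, so it can read only one symbol per round.

The difficulty is that the many possible keys could each give a separate cover, and make $\Delta$ large. We arrange that any set of candidate strings exposes a large tree of prefixes, with which only a few keys are compatible.

### 7.1 Keys

Define window lengths by $W_0=0$ and $W_i=\lfloor\frac43(W_{i-1}+1)\rfloor$. Then
$$2(W_{i-1}+1)\ge\tfrac32W_i,\qquad W_i+2\ge\tfrac43(W_{i-1}+2).\tag{1}$$
Fix $k\ge2$, and put $W=W_k$ and $R=W_1+\dots+W_k$. Fix an integer $L\ge64W^2$, and put $M=(2L)^4$ and $\Omega=[L]^R$.

For a function $\kappa_w:[L]^w\to[M]$ and a string $\pi$ of length at most $w$, let $\mathrm{Keys}_w(\pi)$ be the set of values of $\kappa_w$ on extensions of $\pi$. Lemma 5 provides keys that are unpredictable until the last symbol, yet strongly restricted by any large set of prefixes.

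**Lemma 5:**

For each $1\le w<W$ there is a function $\kappa_w$ with these properties:

- (a) It is injective in its last symbol when the other symbols are fixed.
- (b) For any $\lceil3w/2\rceil$ distinct nonempty strings $\pi$ of length less than $w$, the sets $\mathrm{Keys}_w(\pi)$ have at most $4w^2$ common elements.

We write $\kappa(\pi)$ for $\kappa_{|\pi|}(\pi)$, and give the empty string the key 1.

### 7.2 Tests

**Definition:** *Test*

For $0\le i\le k$ and $0\le t\le R-(W_1+\dots+W_i)$, we define a family $\mathcal N_i(t)$ of subsets of $\Omega$, called *tests*. Every family contains $\emptyset$ and $\Omega$, and $\mathcal N_0(t)$ contains nothing else. For $i\ge1$, the other members of $\mathcal N_i(t)$ are the sets
$$N(u,a,v,\prec,N')=\big\{J\in\Omega:\ \kappa(J_{t+1}\cdots J_{u-1})\ne a,\ \text{ or }\ J_u\prec v,\ \text{ or }\ (J_u=v\text{ and }J\in N')\big\}.$$
Here $t<u\le t+W_i$, $a\in[M]$, $v\in[L]$, the relation $\prec$ is either $<$ or $>$, and $N'\in\mathcal N_{i-1}(u)$.

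In particular, $N(u,a,1,<,\emptyset)$ consists of the strings whose key differs from $a$.

**Definition:** *Trace, Pinned String*

Let $S\subseteq\Omega$. A *trace* of $\mathcal N_i(t)$ on $S$ is a nonempty set $N\cap S$ with $N\in\mathcal N_i(t)$. A trace *pins* a nonempty string $\pi$ if $J_{t+1}\cdots J_{t+|\pi|}=\pi$ for every $J$ in the trace.

Lemma 6 says that the number of pinned strings exceeds the window length whenever the candidates disagree inside the window.

**Lemma 6:**

For nonempty $S$, the traces of $\mathcal N_i(t)$ on $S$ pin at least $W_i$ strings. If the members of $S$ do not all agree on positions $t+1,\dots,t+W_i$, they pin at least $\frac32W_i$ strings.

### 7.3 The Database

We chain $g\ge1$ blocks of this construction. For $a\in[M]$, let $\Lambda_a=\{J:\kappa(J_1\cdots J_{W-1})\ne a\}$, which belongs to $\mathcal N_k(0)$.

**Definition:** *Database $D(k,g,L)$*

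The database is one table with a Boolean column for each $(b,J)\in[g]\times\Omega$. For each $b\in[g]$, each $a_1,\dots,a_{b-1}\in[M]$ and each $N\in\mathcal N_k(0)$, it has a row *of block $b$*. The zero entries of this row are exactly
$$\bigcup_{c<b}\big(\{c\}\times\Lambda_{a_c}\big)\ \cup\ \big(\{b\}\times N\big).$$
Duplicate rows are removed. Each candidate predicate says that one column equals 1.

The table contains the all-ones row. From that initial example, the default initialization of Sphinx generates exactly these predicates. We select all columns, so different closed sets give different views.

Lemma 7 says that the degree has a bound independent of the alphabet size $L$.

**Lemma 7:**

The database $D(k,g,L)$ satisfies
$$n=gL^R,\qquad L\le m\le gM^{g-1}L^{6k},\qquad \Delta\le g(3W)^{k+2}.$$

Lemma 8 says that the number of questions nevertheless grows with $L$.

**Lemma 8:**

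If $r<g(W-1)$, then $Q_r\ge L/5$ on $D(k,g,L)$. This holds even if the target is known to have exactly one predicate in each block.

### 7.4 Optimality of the Exponent

Taking a single block gives the converse of Theorem 1.

**Theorem 2:**

For every $r\ge6$ there are single-table databases with $m$ arbitrarily large, $\Delta\le r^{O(\log r)}$, and
$$Q_r\ge\tfrac15\,m^{1/(15\log r)}.$$

For fixed $r$, Lemma 1(b) and (d) show that a sequential learner needs only $O(\log m)$ questions on these databases.

Let $\varepsilon(r)$ be the infimum of the exponents $\varepsilon$ for which some bound $Q_r\le\phi(r,\Delta)\,m^\varepsilon$ holds on all databases, with $\phi$ an arbitrary function. Theorems 1 and 2 determine its order.

**Corollary:**

For $r\ge6$,
$$\frac1{15\log r}\ \le\ \varepsilon(r)\ \le\ \frac{3+o(1)}{\log r}.$$
The same bounds hold for deterministic strategies.

The tables of Theorem 2 have very many columns. Theorem 3 says that the exponent $1/r$ remains out of reach when we measure the whole table.

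**Theorem 3:**

There is an absolute constant $c>0$ such that, for every $r\ge6$, there are single-table databases with $m$ arbitrarily large, $\Delta\le r^{O(\log r)}$, and $Q_r\ge\frac15(mn)^{c/\sqrt r}$.

## 8. DISCUSSION

### 8.1 Scope of the Guarantee

Theorem 1 uses only closure under intersection. It therefore covers arbitrary candidate predicates, including inequalities and the predicates that Sphinx obtains by query merging. Like the original theorem, it assumes correct labels and a target in the search space.

The theorem bounds the work of the user. We do not claim that the questions can be computed in time polynomial in $m$ and $n$. The constants are also large, since the exponent first drops below 1 at $h=5$, or 1921 rounds. When $|\mathcal V|$ is small, the bounds of Section 2.3 are better.

### 8.2 Remaining Gaps

The constants $1/15$ and $3$ in the Corollary do not match. We also do not know whether a deterministic learner needs the second factor of $\Delta$.

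The Corollary allows any number of predicates. In terms of the table size $mn$, our results place the best exponent only between $\Omega(1/\sqrt r)$ and $O(1/\log r)$.

## 9. CONCLUSION

The Sphinx convergence theorem is the one-round end of a trade-off between rounds and questions. A number of rounds depending only on $\varepsilon$ reduces its $m$ questions to an expected $O(\Delta m^\varepsilon)$, while keeping the guarantee of a correct view. The number of rounds required for this is $2^{\Theta(1/\varepsilon)}$.

## Appendix

### Lemma 1 (properties of the degree)

**Proof:**

(a) The closed set $\mathrm{cl}(B\cup\{x\})$ strictly contains $B$. It therefore contains a cover of $B$, and the frontier example chosen for that cover.

(b) Let $G$ be independent. For $y\in G$ put $H_y=\mathrm{cl}(G\setminus\{y\})$, and let $B=\bigcap_{y\in G}H_y$. Since $y\notin B$, some cover $B_y$ of $B$ lies inside $\mathrm{cl}(B\cup\{y\})$.

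For $z\in G\setminus\{y\}$ we have $B\cup\{y\}\subseteq H_z$, so $B_y\subseteq H_z$. Since $B_y\not\subseteq B$, it follows that $B_y\not\subseteq H_y$. The covers $B_y$ are thus distinct, and $|G|\le\Delta$.

A minimal set with a given closure is independent. Every closed set is therefore the closure of at most $\Delta$ examples, which gives $|\mathcal V|\le(m+1)^\Delta$.

(c) Let the target $B$ have $\Delta$ covers. Two distinct covers intersect in $B$, so the sets $B'\setminus B$ are disjoint. To converge, the learner must ask a question in each of them.

(d) Let $P$ be the set of examples lying in more than half of the consistent closed sets. Put $B=\mathrm{cl}(P)$, and choose a minimal $G\subseteq P$ with $\mathrm{cl}(G)=B$. Submit $G\cup F(B)$, which has at most $2\Delta$ elements.

If all of $G$ is positive and all of $F(B)$ is negative, then $T=B$ by (a). Any other answer eliminates at least half of the consistent closed sets, which can happen at most $\log|\mathcal V|$ times. ■

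### Lemma 2 (a trial finds the intersection)

**Proof:**

Suppose $B_j\subseteq U_j$ always holds. Since $B_j$ is a function of $\Pi_j$, the sets drawn in Step 1 also contain $B_j$. Hence $B_j\subseteq U_{j+1}$, and Step 3 gives $B_{j+1}\subseteq U_{j+1}$. The case $j=0$ is clear.

Next we prove a sampling bound. Fix sets $U$ and $C\ne\emptyset$, and let $A$ consist of $s$ independent uniform draws from $C$. Then
$$\mathbb E\,\big|(C\cap U)\setminus\mathrm{cl}(A\cap U)\big|\ \le\ \frac{\Delta|C|}{s+1}.\tag{2}$$
To see this, make $s+1$ draws. Call a draw *essential* if it lies in $U$ but not in the closure of the other draws that lie in $U$. The essential draws are distinct and form an independent set, so there are at most $\Delta$ of them. By symmetry, the last draw is essential with probability at most $\Delta/(s+1)$. This probability is the left side of (2) divided by $|C|$.

Now condition on $\Pi_j$, and put
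$$\Phi=\sum_{y\notin B_j}p_j(y)=\mathbb E\big[\,|U_j\setminus B_j|\ \big|\ \Pi_j\big].$$
We count the expected members of $U_{j+1}\setminus B_{j+1}$ in two groups.

- An example $y\notin B_j\cup C_j$ lies in $U_{j+1}$ with probability $p_j(y)^2\le p_j(y)/(4\ell)$. These examples contribute at most $\Phi/(4\ell)$.
- We have $|C_j|\le4\ell\Phi$, and $A_j$ is conditionally independent of $U_{j+1}$. By (2), the examples in $C_j$ contribute at most $4\ell\Phi\Delta/(16\Delta\ell^2)=\Phi/(4\ell)$.

Each stage thus divides the expectation by at least $2\ell$. Since $\ell^{h-1}\ge m$,
$$\Pr[B_h\ne U_h]\ \le\ \mathbb E|U_h\setminus B_h|\ \le\ \frac m{(2\ell)^h}\ \le\ \frac1{2\ell}.\qquad■$$

### Lemma 3 (symmetry and correlation)

**Proof:**

Given $\Pi_j$, the two halves of $(T_1,\dots,T_{2^{j+1}})$ are independent and identically distributed, and $A_j$ is independent of both.

(a) We show by induction that the distribution of $(T_i,U_j,\Pi_j)$ is the same for all $i\le2^j$. This is trivial for $j=0$.

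For $i\le2^j$, the triple $(T_i,U_{j+1},\Pi_{j+1})$ is obtained from $(T_i,U_j,\Pi_j)$ by a random rule that does not involve $i$. So all indices in the first half have the same distribution. Exchanging the halves preserves the joint distribution and leaves $U_{j+1}$ and $\Pi_{j+1}$ unchanged. This covers the second half.

(b) Put $Y_j=\prod_{i\le2^j}f(T_i)$. Then
$$\mathbb E Y_{j+1}=\mathbb E\big[\mathbb E[Y_j\mid\Pi_j]^2\big]\ge(\mathbb E Y_j)^2 .$$
Apply this inequality $h$ times. ■

### Lemma 4 (progress in one phase)

**Proof:**

Fix $x$ and consider one trial. Let $E_i$ be the event that $x\in B_h$, or that some $y\in F(B_h)\cap\mathrm{cl}(B_h\cup\{x\})$ lies outside $T_i$. This event depends only on $(T_i,\Pi_h)$. It has two properties.

- If $B_h=U_h$, then some $E_i$ holds. Indeed, if $x\notin B_h$, Lemma 1(a) supplies an example $y$ in the intersection above. It lies outside $U_h$, and hence outside some $T_i$.
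- If $E_1$ holds, then $x$ is determined. The set $B_h$ is the closure of examples labeled positive, so every consistent closed set contains it. This settles the case $x\in B_h$. Otherwise, a consistent closed set containing $x$ would contain $y$, which was labeled negative in Step 4.

Put $\gamma(T)=\Pr[E_1\mid T]$ and $f(T)=(1-\gamma(T))^K$. The trials of a phase are independent given $T$. So the phase leaves $x$ undetermined with probability at most $\mathbb Ef(T)$.

By the first property, and since $0\le f\le1$,
$$\prod_i f(T_i)\ \le\ \mathbf 1[B_h\ne U_h]+\sum_i f(T_i)\,\mathbf 1[E_i].$$
By Lemma 3(a), each term of the sum has expectation $\mathbb E[\gamma(T)(1-\gamma(T))^K]$. This is at most $1/K$, since $\gamma(1-\gamma)^K\le\gamma e^{-K\gamma}\le1/K$. Lemmas 2 and 3(b) now give
$$\big(\mathbb Ef(T)\big)^{2^h}\ \le\ \frac1{2\ell}+\frac{2^h}K\ =\ \frac1\ell.\qquad■$$

### Theorem 1 (convergence in r rounds)

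**Proof:**

Procedure 5.2.1 uses at most $2h(h+1)2^h+1\le r$ rounds. We have $\ell\le2m^{1/(h-1)}$ and $h2^h<r/6$. So, for any target, the number of questions asked in its phases is at most
$$c_0=2h2^h\cdot2^{h+1}\ell\cdot17h\Delta\ell^2=68\,h^24^h\Delta\ell^3\ \le\ \tfrac{544}{36}\,r^2\Delta\,m^{3/(h-1)}.$$
In particular, $c_0+1\le16r^2\Delta m^{3/(h-1)}$.

Let $T$ be drawn from $\mu$. Given the history before a phase, $T$ is distributed according to the updated $\mu$, so Lemma 4 applies to each phase in turn. Since $\ell^h\ge2m$, a fixed example is undetermined after all phases with probability at most $\ell^{-2h}\le1/(4m^2)$. Hence
$$\mathbb E[\text{number of undetermined examples after the phases}]\le\frac1{4m}.\tag{3}$$

*Randomized strategy.* Consider the finite zero-sum game in which one player picks a target, the other picks a deterministic exact $r$-round strategy, and the payoff is the number of questions. For each $\mu$, Procedure 5.2.1 is a mixture of such strategies. By (3), its expected payoff against $\mu$ is at most $c_0+1$. By von Neumann's minimax theorem, a single mixture has expected payoff at most $c_0+1$ against every target.

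*Deterministic strategy.* Let $\mu$ be uniform on a nonempty set of targets. By (3), we can fix the random choices so that the phases alone converge on all but a $1/(4m)$ fraction of these targets.

Apply this first to $\mathcal V$, then to the targets left over, and so on. By Lemma 1(b), $|\mathcal V|(4m)^{-\Delta}<1$, so no target is left after $\Delta$ applications. Run the phases of the resulting strategies side by side. They converge on every target within $r$ rounds, using at most $\Delta c_0$ questions. ■

### Lemma 5 (existence of keys)

**Proof:**

For $w=1$, take any injection. Let $w\ge2$. For every nonempty string $\pi$ of length less than $w$, choose a set $Y(\pi)\subseteq[M]$ by including each element with probability $M^{-3/(4w)}$. All choices are independent.

For a string of length $w-1$, intersect the sets $Y(\pi)$ over its nonempty prefixes, itself included. The size of this intersection is binomial with mean at least $M^{1/4}=2L$. By the Chernoff bound, it is below $L$ with probability at most $e^{-L/4}$. Since $w\le\sqrt L/8$ and $\ln L\le\sqrt L$, there are at most $e^{L/8}$ such strings. So all these intersections have size at least $L$, except with probability at most $e^{-L/8}$.

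Now fix $\lceil3w/2\rceil\le2w$ distinct strings. An element lies in all their sets with probability at most $M^{-9/8}$. The probability that $4w^2$ elements do so is at most
$$\big(M\cdot M^{-9/8}\big)^{4w^2}=(2L)^{-2w^2}.$$
There are at most $(L^w)^{2w}$ choices of the strings, so this happens for some choice with probability at most $4^{-w^2}$.

The two failure probabilities sum to less than 1. Fix sets for which neither failure occurs. For each string of length $w-1$, give its $L$ one-symbol extensions distinct keys from its intersection. This proves (a). It also ensures $\mathrm{Keys}_w(\pi)\subseteq Y(\pi)$ for $1\le|\pi|<w$, which proves (b). ■

### Lemma 6 (many strings are pinned)

**Proof:**

We use induction on $i$, the case $i=0$ being trivial. If the members of $S$ agree on the window, then the trace $S=\Omega\cap S$ pins $W_i$ strings.

Otherwise, let $u$ be the first position in the window where they disagree. Let $\pi_0$ be their common substring on positions $t+1,\dots,u-1$. Let $v$ be the least value of $J_u$ on $S$, and put $S'=\{J\in S:J_u=v\}$. For every $N'\in\mathcal N_{i-1}(u)$,
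$$N(u,\kappa(\pi_0),v,<,N')\cap S=N'\cap S'.$$
Taking $N'=\Omega$ pins $\pi_0v$. Also, $\pi_0v\pi'$ is pinned whenever a trace of $\mathcal N_{i-1}(u)$ on $S'$ pins $\pi'$. By induction, at least $1+W_{i-1}$ pinned strings begin with $\pi_0v$.

The same argument applies to the greatest value of $J_u$, using $>$. That value differs from $v$, so there are at least $2(1+W_{i-1})\ge\frac32W_i$ pinned strings, by (1). ■

### Lemma 7 (size and degree of the database)

**Proof:**

*Size.* Let $s_i$ be the largest size of a family $\mathcal N_i(t)$. Then $s_0=2$. Since $L\ge64W^2\ge96W$,
$$s_i\le2+2WMLs_{i-1}\le48WL^5s_{i-1}\le\tfrac12L^6s_{i-1}.$$
So $s_k\le L^{6k}$, which gives the upper bound on $m$. The $L$ tests $N(1,1,v,<,\Omega)$ in $\mathcal N_k(0)$ are distinct, so $m\ge L$. The value of $n$ is immediate.

*Minimal traces.* We claim that on any $S$, the family $\mathcal N_i(t)$ has at most $d_i=2W^2(3W)^i$ traces that are minimal under inclusion. This is clear when $i=0$ or $S=\emptyset$. Otherwise, fix $u$ and put $w=u-t-1<W_i$. We count the minimal traces other than $S$ that come from tests with this $u$.

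- *Case 1: the key $\kappa(J_{t+1}\cdots J_{u-1})$ is constant on $S$.*

  A test with any other key $a$ has trace $S$. Consider tests with the correct key and the relation $<$. Let $v_0$ be the least value of $J_u$ on $S$, and put $S'=\{J\in S:J_u=v_0\}$.

  The intersection of the test with $S$ is empty if $v<v_0$, equals $N'\cap S'$ if $v=v_0$, and contains the trace $S'=\Omega\cap S'$ if $v>v_0$. A minimal trace therefore has the form $N'\cap S'$. Every nonempty set of this form is a trace, so ours is also a minimal trace of $\mathcal N_{i-1}(u)$ on $S'$.

  The relation $>$ is symmetric. This case gives at most $2d_{i-1}$ minimal traces.

- *Case 2: the key is not constant on $S$.*

  Then $w\ge1$. For each $a$, the set $S_a$ of members of $S$ whose key differs from $a$ is a trace. Every test with parameters $u$ and $a$ contains $S_a$. So only the sets $S_a$ can be minimal.

  By Lemma 6, at least $\lceil3w/2\rceil$ strings are pinned. If one has length at least $w$, its prefix of length $w$ is pinned too, and we let $P$ consist of that prefix. Otherwise, let $P$ consist of $\lceil3w/2\rceil$ pinned strings. In both cases $|P|\le2w$, and at most $4w^2$ keys lie in $\bigcap_{\pi\in P}\mathrm{Keys}_w(\pi)$. In the first case this set has one element, and in the second we use Lemma 5(b).

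  For each $\pi\in P$, fix a trace $\tau_\pi$ that pins it. If $a\notin\mathrm{Keys}_w(\pi)$, then $\tau_\pi\subseteq S_a$, so $S_a$ is minimal only if it equals $\tau_\pi$. This case gives at most $4w^2+2w\le4W^2\le2d_{i-1}$ minimal traces.

Summing over $u$ and adding $S$ gives at most $1+2Wd_{i-1}\le d_i$. The claim follows.

*Degree.* Let $B$ be closed, and let $q$ be the set of predicates true throughout $B$, so that $B=\mathrm{Pos}(q)$. For a row $x$, let $Z(x)$ be the set of predicates in $q$ that $x$ violates. Then $\mathrm{cl}(B\cup\{x\})=\mathrm{Pos}(q\setminus Z(x))$, and $Z(x)\ne\emptyset$ exactly when $x\notin B$.

Every cover of $B$ equals $\mathrm{cl}(B\cup\{x\})$ for some $x\notin B$. If $\emptyset\ne Z(y)\subseteq Z(x)$, then $y$ generates the same cover. So the number of covers is at most the number of minimal nonempty sets $Z(x)$.

Take such a minimal set, and let $b$ be the first block of columns that it meets. The keys $a_1,\dots,a_{b-1}$ of its row cause no violation in earlier blocks. Put $S=\{J:(b,J)\in q\}$. For every $N\in\mathcal N_k(0)$, the row $y$ of block $b$ with those keys and test $N$ has $Z(y)=\{b\}\times(N\cap S)$.

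The part of $Z(x)$ in block $b$ is one of these sets, because each $\Lambda_a$ is a test. By minimality, $Z(x)=\{b\}\times\tau$ for a minimal trace $\tau$ of $\mathcal N_k(0)$ on $S$. Hence $\Delta\le gd_k\le g(3W)^{k+2}$. ■

### Lemma 8 (one symbol per round)

**Proof:**

Draw $J^1,\dots,J^g$ independently and uniformly from $\Omega$, and let the target query be $\{(b,J^b):b\in[g]\}$. A row of block $b$ is negative exactly when $J^c\in\Lambda_{a_c}$ for some $c<b$, or $J^b\in N$. We fix one description for each row.

Disclose the strings in $g(W-1)$ steps, block by block. The steps of block $b$ disclose $J^b_1,\dots,J^b_{W-1}$ in order, and the last of them also discloses the rest of $J^b$. Let $I_j$ be the information disclosed by the first $j$ steps.

*Default labels.* Let $j<g(W-1)$, and fix $I_j$ and a row. We claim that the row has a *default label*, computable from $I_{j+1}$, that is wrong with conditional probability at most $1/L$.

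Write $j=(b-1)(W-1)+s$ with $0\le s\le W-2$. The label of a row of an earlier block is already known. A row of a later block gets the default label negative. This can be wrong only if $\kappa(J^b_1\cdots J^b_{W-1})=a_b$, which has probability at most $1/L$ by Lemma 5(a).

A row of block $b$ is either known to be negative from an earlier key, or is negative exactly when $J^b\in N$. In the second situation, evaluate the nested test $N$ for as long as its position $u$ is at most $s$. Either this decides the label, or we reach a test $N(u,a,v,\prec,N')$ with starting point $t\le s<u$. There are two cases.

- If $u=s+1$, the label is computable from $J^b_1,\dots,J^b_{s+1}$ unless $J^b_{s+1}=v$. This exception has probability $1/L$.
- If $u\ge s+2$, use the default label negative. It can be wrong only if $\kappa(J^b_{t+1}\cdots J^b_{u-1})=a$. The symbol $J^b_{u-1}$ is undisclosed, so Lemma 5(a) bounds this probability by $1/L$.

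This proves the claim.

*Strategies with a fixed budget.* Consider a deterministic $r$-round strategy that asks at most $c$ questions on every sequence of answers, and then names a closed set. Run it on the default labels, using those computed from $I_j$ in round $j$. In this run, the questions of round $j$ depend only on $I_{j-1}$, and the output depends only on $I_r$. By the claim and a union bound, this run differs from the real one with probability at most $c/L$.

Write $r=(b-1)(W-1)+s$ with $0\le s\le W-2$. Consider the rows of block $b$ with the correct earlier keys and the tests
$$N\big(s+1,\ \kappa(J^b_1\cdots J^b_s),\ v,\ <,\ \Omega\big),\qquad v\in[L].$$
Such a row is negative exactly when $J^b_{s+1}\le v$. So, given $I_r$, different values of $J^b_{s+1}$ give different positive sets. An output depending only on $I_r$ is therefore correct with probability at most $1/L$.

The real run thus succeeds with probability at most $(c+1)/L$. By averaging, the same bound holds for randomized strategies.

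*Exact strategies.* Take an exact strategy of cost $Q$, and stop it before it exceeds $2Q$ questions. By Markov's inequality, it still succeeds with probability at least $1/2$. Hence $(2Q+1)/L\ge1/2$, and $Q\ge(L-2)/4\ge L/5$. ■

### Theorem 2 (the exponent 1/log r is necessary)

**Proof:**

Take $g=1$, and let $k$ be least with $W_k\ge r+2$. Then $r<W-1$ and $W\le\frac43(r+2)\le2r$. By (1), and since $r\ge6$,
$$(4/3)^{k-1}\le\frac{W_{k-1}+2}2\le\frac{r+3}2\le\frac{3r}4 .$$
So $(4/3)^k\le r$, which gives $6k\le15\log r$.

For every $L\ge64W^2$, Lemma 7 gives $L\le m\le L^{6k}$ and $\Delta\le(6r)^{k+2}=r^{O(\log r)}$. Lemma 8 gives $Q_r\ge L/5\ge\frac15m^{1/(15\log r)}$. Letting $L$ grow makes $m$ arbitrarily large. ■

### Theorem 3 (a bound in the size of the table)

**Proof:**

Take $g=\lceil\sqrt r\,\rceil$, and let $k$ be least with $W_k\ge\sqrt r+2$. Then $r<g(W-1)$ and $W=O(\sqrt r)$. By (1), $k=O(\log r)$ and $R\le4(W+2)$.

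Let $L\ge64W^2$. Since $g\le L$ and $M\le L^5$, Lemma 7 gives $m\ge L$, $\Delta\le r^{O(\log r)}$ and
$$mn\le L^{2+5g+6k+R}=L^{O(\sqrt r)}.$$
Lemma 8 gives $Q_r\ge L/5$, and the theorem follows. ■
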